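# A short proof, with a correction, of the global convergence of derivative-free nonmonotone algorithms employing coordinate rotations and gradient approximations

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained convergence proof for the derivative-free nonmonotone algorithms of Grippo and Rinaldi, for a continuously differentiable function with a compact level set. It rests on one estimate for a single line search and one compactness argument. The proof also shows that the original statements need a correction. If the sign of the step and the initial stepsizes are both unrestricted, the main algorithm can converge to a nonstationary point of $\|x\|^2$ in two variables. We prove that all its limit points are stationary if the better of two acceptable signs is chosen, with arbitrary initial stepsizes. The same holds with arbitrary signs if the initial step lengths are bounded above, or bounded away from zero.

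**Keywords** Derivative-free optimization · Nonmonotone line search · Global convergence · Rosenbrock method · Simplex gradient

## 1 Introduction

Let $f:R^n\to R$ be continuously differentiable, and suppose that it must be minimized using function values only, from a starting point whose level set is compact. For this problem Grippo and Rinaldi [5] introduced a class of methods based on nonmonotone line searches. Their main algorithm, NMDFU, combines Rosenbrock rotations with searches along a negative simplex gradient. Their main result states that its limit points are stationary [5, Proposition 13]. This is deduced from a general criterion for bidirectional searches [5, Proposition 5], which has a counterpart for one-sided searches [5, Proposition 8].

The analysis in [5] imports three results:

- an asymptotic property of the line searches, adapted from [7], which presupposes that the function values converge;
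- a lemma from [6], going back to [8], which uses Lipschitz continuity of $f$ to show that the values do converge and that the steps tend to zero;
- the orthogonality of the rotated directions [1].

The usual proof of the lemma is a simultaneous induction on steps and function values, moving backwards from the iterates that attain the reference maximum. It is still the method used in recent work on more general objective functions [10,12].

The aim of this paper is a shorter proof that imports nothing. We replace the asymptotic analysis of the line searches by an estimate for a single iteration. One monotonicity observation proves it for both types of search and for every way in which a search can stop. To show that the steps vanish, we take the limit of a block of consecutive iterates and examine one index in it. Neither Lipschitz constants nor the convergence of the function values are used, and the two general criteria become a single statement.

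Several ideas come from earlier work. Propagating the limiting reference value backwards is the idea of [8]. Limits of blocks of iterates were used for the nonmonotone projected gradient method by Olikier and Waldspurger [14, Proposition 5.4]. That short steps along a descent direction must be accepted is a basic principle of derivative-free methods [3,11,13]. For Lipschitz gradients it has been used quantitatively for monotone searches with expansion [2] and for nonmonotone direct search [4]. We use it without Lipschitz continuity, for searches that may also move uphill.

The estimate has one exception. A bidirectional search may accept a small uphill step although the opposite step gives sufficient decrease. We call this a *wrong turn*. The algorithms of [5] permit wrong turns, and we show by an example that Propositions 5 and 13 of [5] are consequently false in their literal form. We prove the following.

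- Propositions 8 and 12 of [5], on one-sided searches, hold as stated.
- Propositions 5, 9, 11 and 13 of [5] hold if there are no arbitrarily short wrong turns. It suffices to take the better sign when both are acceptable, a choice that [5] leaves open. No other hypothesis changes.
- Proposition 13 of [5] also holds for every choice of signs if the initial step lengths are bounded above.

Sect. 2 fixes the notation. Sects. 3 and 4 contain the line search estimate and the general convergence criterion. Sect. 5 treats the Hooke–Jeeves and Rosenbrock methods, and Sect. 6 treats NMDFU. The counterexample is in Sect. 7, and Sect. 8 concludes.

## 2 A conceptual scheme of the algorithms

The methods generate points $x_{k+1}=x_k+\alpha_kd_k$ from a given $x_0$. Throughout the paper, $f$ is continuously differentiable and

$$\mathcal L_0=\{x\in R^n: f(x)\le f(x_0)\}$$

is compact. In particular, $f$ is bounded below. For a fixed integer $M\ge0$, trial points are compared with a reference value $W_k$ such that

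$$f(x_k)\le W_k\le F_k:=\max_{0\le j\le\min(k,M)}f(x_{k-j}).\tag{1}$$

The iterations are grouped into *major steps*, each with up to three phases.

(a) *Basic search.* A line search is performed along each direction of a finite set.

(b) *Acceleration step.* One more search is performed along a direction built from the results of (a). If that direction is zero, we set $x_{k+1}=x_k$.

(c) *Rotation.* The directions of (a) are replaced by new ones.

## 3 Derivative-free line searches

The searches of [5] are unchanged if the direction $d_k$ and the initial stepsize $\Delta_k$ are replaced by $d_k/\|d_k\|$ and $\Delta_k\|d_k\|$. We therefore take $\|d_k\|=1$, so that $\Delta_k$ is a length. Set

$$U_k=\{d_k,-d_k\}\quad\text{or}\quad U_k=\{d_k\}$$

for the bidirectional search NDFLS1 and the one-sided search NDFLS2, respectively. For $u\in U_k$, $s>0$ and $\mu>1$, the acceptance test and the expansion test are

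$$f(x_k+su)\le W_k-\gamma s^2,\tag{A}$$

$$f(x_k+su)<f(x_k)-\gamma_1s^2\quad\text{and}\quad f(x_k+\mu su)<\min\{f(x_k+su),\,f(x_k)-\gamma(\mu s)^2\}.\tag{E}$$

Both searches are instances of the following scheme.

> **Line search**
>
> **Data.** $0<\theta_l<\theta_u<1<\mu_l<\mu_u$, $\ \gamma_1>\gamma>0$, $\ \rho_k>0$, $\ \Delta_k>0$, and $W_k$ satisfying (1).
>
> **Step 1.** Set $s=\Delta_k$.
>
> **Step 2.** While no $u\in U_k$ satisfies (A): if $s<\rho_k$, set $x_{k+1}=x_k$ and stop (*failure*); otherwise multiply $s$ by a factor in $[\theta_l,\theta_u]$.
>
> **Step 3.** Pick $u_k\in U_k$ satisfying (A). If $s<\Delta_k$, go to Step 5.
>
> **Step 4.** Pick $\mu\in[\mu_l,\mu_u]$. If $u_k$ satisfies (E), replace $s$ by $\mu s$ and repeat Step 4.
>
> **Step 5.** Set $x_{k+1}=x_k+su_k$.

A bidirectional search makes a *wrong turn* if it reaches Step 3 with $s=\Delta_k$ and picks $u_k$ such that

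$$f(x_k+\Delta_ku_k)>f(x_k),\qquad f(x_k-\Delta_ku_k)\le f(x_k)-\gamma\Delta_k^2.\tag{2}$$

No expansion follows, so a wrong turn has length $\|x_{k+1}-x_k\|=\Delta_k$. Failed searches and one-sided searches never make wrong turns.

Define

$$\eta_k=\begin{cases}\rho_k&\text{if the search fails,}\\ \max\{1/\theta_l,\mu_u\}\,\|x_{k+1}-x_k\|&\text{otherwise.}\end{cases}$$

**Proposition 1**

(i) *The search terminates, and $f(x_{k+1})\le W_k-\gamma\|x_{k+1}-x_k\|^2$.*

(ii) *If it makes no wrong turn, then for each $u\in U_k$ there is a point $\xi$ with*

$$\|\xi-x_k\|\le\eta_k,\qquad\nabla f(\xi)^Tu\ge-\gamma_1\eta_k.\tag{3}$$

*Proof* (i) Step 2 is finite because $s$ decreases geometrically. Step 4 is finite because $s$ grows geometrically, while (E) implies $\gamma_1s^2<f(x_k)-\inf f$. The inequality follows from (A), (E) and $f(x_k)\le W_k$.

(ii) Suppose that no such $\xi$ exists for some $u\in U_k$, and let $\varphi(s)=f(x_k+su)$. Then $\varphi'<-\gamma_1\eta_k$ on $[-\eta_k,\eta_k]$. Hence $\varphi$ is strictly decreasing there, and

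$$\varphi(s)<\varphi(0)-\gamma_1s^2\qquad(0<s\le\eta_k).\tag{4}$$

Thus $u$ satisfies (A) whenever $s\le\eta_k$, and (E) whenever $\mu s\le\eta_k$.

If Step 2 had rejected any length, the last one rejected would be at most $\eta_k$, by the definition of $\eta_k$. This is impossible. So $\Delta_k$ is accepted, and the search ends when $u_k$ violates (E) with $\mu s=\mu\|x_{k+1}-x_k\|\le\eta_k$. It follows that $u_k\ne u$, that is, $u_k=-u$. Since $\Delta_k\le\eta_k$, the monotonicity of $\varphi$ and (4) give (2), and the search has made a wrong turn. □

To deal with the exception in (ii) we use the following condition.

**Assumption 2** There is $\delta>0$ such that every wrong turn has length at least $\delta$.

Each of the following is sufficient for it:

- when both signs satisfy (A), Step 3 picks one with the smaller function value;
- the search is monotone, that is, $W_k=f(x_k)$;
- the lengths $\Delta_k$ are bounded away from zero.

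In the first two cases there are no wrong turns, whatever the values of $\Delta_k$. The first costs at most one extra function evaluation per search.

## 4 Global convergence conditions

In this section some iterations may be performed without a line search. We require only that

$$f(x_{k+1})\le W_k-\sigma(\|x_{k+1}-x_k\|)\quad\text{for all }k,\tag{5}$$

where $W_k$ satisfies (1) and $\sigma:R^+\to R^+$ is a *forcing function*, meaning that $\sigma(t_k)\to0$ implies $t_k\to0$.

**Lemma 3** *If (5) holds, then $x_k\in\mathcal L_0$ for all $k$, and $\|x_{k+1}-x_k\|\to0$.*

*Proof* By (1) and (5), $F_{k+1}\le F_k$. Hence $x_k\in\mathcal L_0$, and $F_k$ has a finite limit $F$. Any infinite set of indices has an infinite subset $K$ along which $x_{k+j}$ converges to a point $z_j$, for $j=0,\dots,M+1$. Since $F_{k+M+1}\to F$, there is a least $m\in\{1,\dots,M+1\}$ with $f(z_m)=F$. Along $K$,

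$$\sigma(\|x_{k+m}-x_{k+m-1}\|)\le F_{k+m-1}-f(x_{k+m})\to0.$$

So $z_{m-1}=z_m$, and minimality forces $m=1$. Thus every subsequence of $\{\|x_{k+1}-x_k\|\}$ has a further subsequence tending to zero. □

**Corollary 4** *Let (5) hold. Consider a subsequence of line searches without wrong turns, such that $\rho_k\to0$ along its failures if these are infinitely many. If $x_k\to\bar x$ and $v_k\to\bar v$ along this subsequence, with $v_k\in U_k$, then $\nabla f(\bar x)^T\bar v\ge0$.*

*Proof* By Lemma 3, $\eta_k\to0$ along the subsequence. Take limits in (3) with $u=v_k$. □

One condition on the directions covers both types of search.

**Assumption 5** There are integers $N$ and $r$ and, for each $k$ and $i=1,\dots,r$, a line search iteration $j_k^i\in\{k,\dots,k+N\}$ and a vector $v_k^i\in U_{j_k^i}$, with the following property. For every limit point $(\bar v^1,\dots,\bar v^r)$ of $\{(v_k^1,\dots,v_k^r)\}$, the vectors $\bar v^i$ positively span $R^n$.

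For one-sided searches, Assumption 7 of [5] gives this directly. For bidirectional searches, Assumption 4 of [5] provides $n$ directions whose limits are linearly independent, and we take these directions and their negatives, with $r=2n$. Thus conditions (a)–(c) below follow from the hypotheses of either Proposition 5 or Proposition 8 of [5].

**Proposition 6** *Let $f$ be continuously differentiable and $\mathcal L_0$ compact. Suppose that:*

(a) *condition (5) holds;*

(b) *Assumption 5 holds;*

(c) *for each $i$, $\rho_{j_k^i}\to0$ along every infinite set of $k$ for which search $j_k^i$ fails;*

(d) *the searches $j_k^i$ satisfy Assumption 2, which is automatic if they are one-sided.*

*Then $\{x_k\}$ remains in $\mathcal L_0$, it has limit points, and each of them is stationary.*

*Proof* By Lemma 3 the iterates lie in the compact set $\mathcal L_0$ and the steps tend to zero. By (d), only finitely many of the searches $j_k^i$ then make wrong turns.

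Let $x_k\to\bar x$ along a subsequence, refined so that $v_k^i\to\bar v^i$ for all $i$. Since $k\le j_k^i\le k+N$, we also have $x_{j_k^i}\to\bar x$. Corollary 4 gives $\nabla f(\bar x)^T\bar v^i\ge0$ for all $i$. By (b), $-\nabla f(\bar x)=\sum_i\zeta_i\bar v^i$ with $\zeta_i\ge0$, and hence

$$-\|\nabla f(\bar x)\|^2=\sum_i\zeta_i\nabla f(\bar x)^T\bar v^i\ge0.\qquad\square$$

*Remark 7* Under (a)–(c) alone, all limit points are stationary if and only if $\nabla f(x_k)^Td_k\to0$ along every infinite sequence of wrong turns. Indeed, if all limit points are stationary, then $\nabla f(x_k)\to0$ by compactness. Conversely, if in the proof above search $j_k^i$ makes a wrong turn infinitely often, the stated condition gives $\nabla f(\bar x)^T\bar v^i=0$ directly. Wrong turns are therefore the only obstruction to [5, Proposition 5].

## 5 Hooke–Jeeves and Rosenbrock methods with nonmonotone line searches

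The algorithms of this section and the next start with $d^i=e_i$, $i=1,\dots,n$. For a fixed $\theta\in(0,1)$, they set $\rho_{k+1}=\theta\rho_k$ after a failure and $\rho_{k+1}=\rho_k$ otherwise. So $\rho_k\to0$ if there are infinitely many failures, which gives condition (c) of Proposition 6. Condition (a) holds with $\sigma(t)=\gamma t^2$, by Proposition 1(i).

The Rosenbrock rotation [15] of an orthonormal basis $d^1,\dots,d^n$ is defined as follows. Write the total displacement in the current major step as $\sum_i\tau^id^i$, set

$$a^i=\begin{cases}d^i&\text{if }\tau^i=0,\\ \sum_{j\ge i}\tau^jd^j&\text{if }\tau^i\ne0,\end{cases}\tag{6}$$

and apply Gram–Schmidt orthonormalization to $a^1,\dots,a^n$. In the basis $d^1,\dots,d^n$, these vectors form a triangular matrix with nonzero diagonal. They are therefore independent, and the result is again an orthonormal basis (cf. [1]).

A major step of each of the first three methods of [5] is as follows.

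- **NMHJ**, a version of the Hooke–Jeeves method [9], searches bidirectionally along $e_1,\dots,e_n$ and then along the resulting displacement.
- **NMLSR1** searches bidirectionally along $d^1,\dots,d^n$ and rotates the basis.
- **NMLSR2** performs one-sided searches along $d^1,\dots,d^n$ and $-n^{-1/2}\sum_id^i$, and rotates the basis.

**Proposition 8** *Let $f$ be continuously differentiable and $\mathcal L_0$ compact. Let $\{x_k\}$ be generated by* NMLSR2*, or by* NMHJ *or* NMLSR1 *under Assumption 2. Then $\{x_k\}$ remains in $\mathcal L_0$, it has limit points, and each of them is stationary.*

*Proof* By Proposition 6, it remains to check Assumption 5. A major step has at most $n+1$ iterations, so iterations $k,\dots,k+2n+1$ include a complete basic search. A limit $p^1,\dots,p^n$ of orthonormal bases is an orthonormal basis. Both $\{\pm p^1,\dots,\pm p^n\}$ and $\{p^1,\dots,p^n,-n^{-1/2}\sum_ip^i\}$ positively span $R^n$. □

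## 6 The algorithm employing gradient approximations and Rosenbrock rotations

We now turn to the main algorithm of [5].

> **A major step of Algorithm NMDFU**
>
> **Step 1.** Let $y^0$ be the current point. For $i=1,\dots,n$, search bidirectionally along $d^i$ from the current point, denoted by $w^i$. Record $y^i=w^i+t^id^i$, where $t^i$ is the signed step taken if the search succeeds, and its initial length if it fails.
>
> **Step 2.** Compute the vector $g$ that minimizes $\sum_{i=0}^{n-1}\big(g^T(y^i-y^n)-f(y^i)+f(y^n)\big)^2$.
>
> **Step 3.** Perform a one-sided search along $-g$ from the current point.
>
> **Step 4.** Rotate the basis.

The simplex gradient $g$ is given explicitly by

$$g^Td^i=\frac{f(w^i+t^id^i)-f(w^i)}{t^i},\qquad i=1,\dots,n.\tag{7}$$

Indeed, (7) says that $f(y)-g^Ty$ takes the same value at $y^i$ and at $w^i$. Since $w^i\in\{y^0,\dots,y^{i-1}\}$, this holds for all $i$ exactly when the sum in Step 2 is zero. The system (7) has a unique solution because the $d^i$ form a basis.

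**Proposition 9** *Let $f$ be continuously differentiable and $\mathcal L_0$ compact, and let $\{x_k\}$ be generated by* NMDFU*. Suppose that at least one of the following holds:*

(i) *Assumption 2 is satisfied;*

(ii) *the initial lengths of the failed searches in Step 1 are bounded above.*

*Then $\{x_k\}$ is an infinite sequence in $\mathcal L_0$, it has limit points, and each of them is stationary.*

*Proof* The first two assertions follow from Proposition 1(i) and Lemma 3. In case (i), stationarity follows from Proposition 6, with Assumption 5 verified as in Proposition 8.

In case (ii), let $\bar x$ be a limit point. By Lemma 3 there is a subsequence of major steps all of whose iterates tend to $\bar x$. The $t^i$ are bounded, so $g$ is bounded by (7) and the mean value theorem. Refine the subsequence so that $g\to\bar g$ and $d^i\to p^i$, and so that for each $i$ the $i$-th search always succeeds or always fails.

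If it succeeds, then $t^i\to0$, and (7) gives $\bar g^Tp^i=\nabla f(\bar x)^Tp^i$. If it fails, Corollary 4 applied to $\pm d^i$ gives $\nabla f(\bar x)^Tp^i=0$. Expanding in the orthonormal basis $p^1,\dots,p^n$, we obtain

$$\nabla f(\bar x)^T\bar g=\|\nabla f(\bar x)\|^2.$$

If $\nabla f(\bar x)\ne0$, then $\bar g\neq0$. Corollary 4, applied to the one-sided searches along $-g/\|g\|$, now gives $\nabla f(\bar x)^T\bar g\le0$, a contradiction. □

## 7 A counterexample

In [5] the initial stepsizes are arbitrary positive numbers, and either acceptable sign may be taken. We show that with this freedom the conclusion of Proposition 9 can fail. The example uses the reference value of the experiments in [5], and the rule of trying $+d_k$ first.

**Proposition 10** *Let $f(x)=\|x\|^2$ on $R^2$, $x_0=(1,-1)$, $M=3$ and $W_k=F_k$. Let the line search pick $u_k=d_k$ whenever $d_k$ satisfies* (A)*. There are parameters and initial lengths for which the iterates of* NMDFU *converge to the nonstationary point $(1,0)$.*

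*Proof* Take $\gamma=1/4$, any $\gamma_1>\gamma$, $\theta=1/2$ and $\rho_0=20$. Let the line search always contract by $1/2$ and expand by $2$. For $\ell\ge1$ write $k=3\ell$, $a=-(-1/2)^\ell$ and $b=|a|\le1/2$. We choose the initial lengths so that major step $\ell$ starts with

$$x_k=(1,a),\quad d^1=e_1,\quad d^2=\operatorname{sign}(a)e_2,\quad\rho_k=10b,\quad1+4b^2\le W_k\le1+16b^2.\tag{8}$$

In major step $0$, take $\Delta_0=\Delta_2=3$ and $\Delta_1=3/2$. The first and third searches fail at once, because $3$ exceeds the diameter of $\mathcal L_0$ and is less than $\rho_0=20$ and $\rho_2=10$. The second accepts $(1,1/2)$ and does not expand to $(1,2)$. The simplex gradient is $(5,-1/2)\neq0$, and the rotation leaves the basis unchanged. Since $\rho_3=5$ and $W_3=2$, (8) holds for $\ell=1$.

Now assume (8) for some $\ell\ge1$.

*First search.* Take $\Delta_k=b^2$. Then

$$f(x_k)<f(1+b^2,a)=1+3b^2+b^4\le W_k-\gamma b^4.$$

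The step is accepted without expansion, and $x_{k+1}=(1+b^2,a)$. This is a wrong turn.

*Second search.* Take $\Delta_{k+1}=3/b-b/2\ge5b$. A length is halved only if it is at least $\rho_{k+1}=10b$, so every trial length $s$ is at least $5b$. Hence

$$f(x_{k+1}\pm sd^2)\ge1+(s-b)^2\ge1+16b^2\ge W_k\ge W_{k+1}.$$

The search fails, so $x_{k+2}=x_{k+1}$ and $\rho_{k+2}=5b$.

*Third search.* By (7),

$$g^Td^1=2+b^2,\qquad g^Td^2=2b+\Delta_{k+1}=\frac{3}{2b}(2+b^2).$$

So $g$ is a positive multiple of $h=(b^2,3a/2)$. Take $\Delta_{k+2}=\|h\|$. The trial point $x_{k+2}-h=(1,-a/2)$ is accepted, since it lowers $f$ by $11b^2/4+b^4\ge\|h\|^2$. There is no expansion, since

$$f(x_{k+2}-2h)=1+2b^2+b^4>1+b^2/4=f(x_{k+2}-h).$$

Thus $x_{k+3}=(1,-a/2)$ and $\rho_{k+3}=5b$.

The total displacement is $(0,-3a/2)$, so the rotation (6) keeps $d^1$ and reverses $d^2$. Finally, $W_{k+3}=1+3b^2+b^4$ lies between $1+b^2$ and $1+4b^2$. This proves (8) for $\ell+1$. Since $b\to0$, all the iterates tend to $(1,0)$. □

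This run satisfies the hypotheses of Propositions 5 and 13 of [5] and violates their conclusions. The defect originates in [5, Proposition 1(ii)], which would give $\nabla f(x_{3\ell})^Td_{3\ell}\to0$, whereas this quantity equals $2$.

Bounded initial lengths do not repair the general criterion. If we keep the same directions and replace $\Delta_{3\ell+1}$ by $5b$ for $\ell\ge1$, we obtain the same iterates, and conditions (a)–(c) of Proposition 6 still hold. Case (ii) of Proposition 9 therefore depends on the use of the simplex gradient.

## 8 Concluding remarks

The convergence of these methods follows from two facts. Nonmonotone sufficient decrease on a compact level set forces the steps to zero. A line search that stops at a small length certifies that no available direction descends steeply, unless it has made a wrong turn.

Choosing the better acceptable sign removes the exception for all the methods of [5], with no restriction on the initial stepsizes. For NMDFU it is enough to keep those stepsizes bounded. Our counterexample for NMDFU needs initial lengths that are both arbitrarily small and arbitrarily large, and it does not bear on the numerical results of [5]. It also does not decide whether Assumption 2 can be dropped for the particular methods NMHJ and NMLSR1.
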